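# Existence and the Extent of Non-Uniqueness in Minimum Error Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum error entropy (MEE) criterion estimates a random vector $X$ from an observation $Y$ by making the entropy of the error as small as possible. Optimal estimators are known to exist for finitely valued observations and for conditional densities of special shapes, and they need not be unique. In this work, we treat conditional densities of arbitrary shape. The contributions are threefold: (1) if $X$ has a finite logarithmic moment, a Shannon MEE estimator exists. Either the minimum is finite and the minimizers form a compact set modulo constants, or it equals $-\infty$ and is attained on a dense subset of the bounded estimators. Existence also holds for all Rényi orders below one, but can fail for each order above one; (2) for finitely valued $Y$, the sets of unbiased Shannon MEE estimators of zero-mean models with finite minimum are exactly the nonempty compact sets of zero-mean estimators. We determine the Rényi orders for which the same is true; (3) given a finite logarithmic moment, a finite minimum and positive conditional densities, an arbitrarily small random perturbation of the model almost surely makes the Shannon MEE estimator unique up to a constant.

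**Keywords:** entropy; minimum error entropy estimation; existence; uniqueness

**MSC Codes:** 62B10; 94A17; 49J45

## 1. Introduction

Entropy quantifies the spread of a probability distribution [1], so it can serve as a cost for estimation errors. The resulting minimum error entropy (MEE) criterion, in its Shannon and Rényi forms, is a basic tool of information theoretic learning, with uses in regression, filtering and system identification [2].

Let $X\in\mathbb R^n$ be the unknown, and let $Y\in\mathbb R^m$ be an observation with distribution $F$. We assume throughout that $X$ has a conditional probability density function (PDF) $p(x|y)$, and we call $(F,p)$ a *model*. An *estimator* is a Borel map $g:\mathbb R^m\to\mathbb R^n$. Its error $X-g(Y)$ has the PDF

$$p^g(x)=\int p(x+g(y)\,|\,y)\,dF(y). \tag{1}$$

The Shannon entropy of the error and its Rényi entropy of order $\alpha\in(0,\infty)$, $\alpha\ne1$, are

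$$H_1(g)=-\int p^g\log p^g\,dx,\qquad H_\alpha(g)=\frac1{1-\alpha}\log\int (p^g)^\alpha dx. \tag{2}$$

Infinite values are allowed, and estimators for which the Shannon integral has the form $\infty-\infty$ are excluded. An *MEE estimator* is one that attains $H_\alpha^*=\inf_g H_\alpha(g)$. The problem is *singular* if $H_\alpha^*=-\infty$.

The theory goes back to Weidemann and Stear [3], who related the error entropy to the mutual information between error and observation. In [4], Janžura *et al.* studied finite mixtures ($Y$ takes finitely many values) and proved attainment of the minimum in that setting. For rotation-invariant unimodal conditional PDFs, the conditional center was shown to be optimal by Otáhal [5] for finite mixtures and by Chen and Geman [6] for general $Y$. Chen and Principe [7] extended this to generalized uniformly dominated (GUD) PDFs, whose level sets can be nested by translation, and Chen *et al.* [8] extended it to Rényi entropies. Non-uniqueness beyond an additive constant was found in [9] for singular problems and in [7] for two nonsingular examples. Fan *et al.* [10] showed that convergence of the error entropy need not imply convergence to the regression function.

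To our knowledge, there has been no existence theorem for general $Y$ without a structural assumption on the conditional PDFs. A minimizing sequence can fail to converge in three ways: it can move groups of observations infinitely far apart, oscillate in $y$, or create ever higher peaks in $p^g$. The examples of [7] also leave open how complicated the set of solutions can be, and how common non-uniqueness is.

In this work, we address these questions. First, we prove existence for $\alpha<1$, and for $\alpha=1$ under a logarithmic moment. For each $\alpha>1$, including the widely used $\alpha=2$, we give a nonsingular model with no MEE estimator. Second, for finitely valued $Y$, we characterize the solution sets of nonsingular Shannon problems with integrable $X$. Third, under the conditions of Theorem 4, we show that a small random perturbation removes non-uniqueness.

The proofs use concentration-compactness [11,12], the principle that strict convexity rules out oscillation [13], and the link between uniqueness and differentiability of an optimal value (compare [14]). The step specific to Shannon entropy transplants the fine-scale behavior of one estimator onto another. Section 2 treats existence, Section 3 treats uniqueness, and Section 4 concludes.

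## 2. Existence of the MEE Estimator

Two definitions are needed to state the main theorems.

**Definition 1:** We identify estimators that differ almost surely by a constant, and use the metric

$$d(g,g')=\inf_{c\in\mathbb R^n}E\min\{1,|g(Y)-g'(Y)-c|\}.$$

The problem of order $\alpha$ is *well posed* if $H^*_\alpha$ is finite and every sequence with $H_\alpha(g_k)\to H_\alpha^*$ has a subsequence converging in $d$ to an MEE estimator.

**Remark 1:** In a well-posed problem the MEE estimators form a nonempty compact set. Any sequence of estimators whose error entropy tends to $H_\alpha^*$ approaches this set.

**Definition 2:** Let $p^*(\cdot|y)$ be the symmetric decreasing rearrangement of $p(\cdot|y)$. The *rearranged mixture* is $p^*(x)=\int p^*(x|y)\,dF(y)$.

**Theorem 1:** Let $\alpha=1$ and assume $E\log(1+|X|)<\infty$. Then an MEE estimator exists. More precisely, exactly one of the following holds:

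(a) The problem is well posed.

(b) The problem is singular, and $H_1(g)=-\infty$ on a dense $G_\delta$ subset of the bounded estimators, equipped with the supremum norm.

**Theorem 2:** For the Rényi entropies the following hold:

(a) If $\alpha<1$, an MEE estimator exists. The problem is well posed unless $H_\alpha(g)=+\infty$ for all $g$.

(b) If $\alpha>1$ and $p^*\in L^\alpha$ (for example, if $p(x|y)$ is bounded), the problem is well posed.

(c) For every $\alpha>1$ and every $n$, there is a model with $Ee^{|X|}<\infty$ in which $H_\alpha^*$ is finite and is not attained.

We first rewrite the criterion. Let $\Phi(s)=s\log s$ if $\alpha=1$, and $\Phi(s)=s^\alpha/(\alpha(\alpha-1))$ otherwise, so that $\Phi''(s)=s^{\alpha-2}$. For $q\ge0$ put

$$V(q)=\int\Phi(q)\,dx,\qquad T_q(u)=\int(q-u)_+\,dx.$$

We write $V(g)$ and $T_g$ when $q=p^g$. Minimizing $H_\alpha$ is the same as maximizing $V$, and we set $V^*=\sup_gV(g)$. Differentiation in $s$ verifies that

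$$\Phi(s)=\Phi'(1)s-\int_0^1\min\{s,u\}u^{\alpha-2}du+\int_1^\infty(s-u)_+u^{\alpha-2}du.$$

Hence, for any PDF $q$ for which $V(q)$ is defined,

$$V(q)=\Phi'(1)+\int_0^\infty\big(T_q(u)-1_{\{u<1\}}\big)u^{\alpha-2}du. \tag{3}$$

We also use three elementary facts. First, for summable $s_j\ge0$ and $u>0$,

$$\Big(\sum_js_j-u\Big)_+\ge\sum_j(s_j-u)_+, \tag{4}$$

with strict inequality if two of the $s_j$ exceed $u$. Second, if $\sup|g-g'|\le\delta$, then

$$\|p^g-p^{g'}\|_1\le\omega(\delta):=\int\sup_{|h|\le\delta}\|p(\cdot+h|y)-p(\cdot|y)\|_1\,dF(y), \tag{5}$$

and $\omega(\delta)\to0$ as $\delta\to0$ by dominated convergence. Third, as in [6,7], we have $\int_Ap^g\le\int_{A^*}p^*$, where $A^*$ is the centered ball with the same volume as $A$. Taking $A=\{p^g>u\}$ gives

$$T_g(u)\le T_{p^*}(u). \tag{6}$$

The well-posedness statements will follow from one proposition.

**Proposition 1:** The problem is well posed if $V^*>-\infty$ and

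$$\lim_{M\to\infty}\ \sup_g\int_M^\infty T_g(u)\,u^{\alpha-2}du=0. \tag{7}$$

**Proof of Proposition 1:** By (3) and (7), $V(g)$ is defined for every $g$, and $V^*$ is finite. For a finite measure $\sigma$ on $\mathbb R^m\times\mathbb R^n$, put

$$p^\sigma(x)=\int p(x+t|y)\,d\sigma(y,t),$$

and define $V(\sigma)$ and $T_\sigma$ accordingly. We call $\sigma$ a *randomized estimator* if its first marginal is $F$. We need two lemmas.

**Lemma 1:** Under the hypotheses of Proposition 1, every randomized estimator satisfies $V(\sigma)\le V^*$. If equality holds, then $\sigma$ is the law of $(Y,g(Y))$ for an MEE estimator $g$.

**Proof of Lemma 1:** Write $\sigma$ as the law of $(Y,G(Y,U))$, with $U$ uniform on $[0,1]$ and independent of $Y$. Then $p^\sigma=\int_0^1p^{G(\cdot,s)}ds$, so $T_\sigma\le\int_0^1T_{G(\cdot,s)}ds$ by convexity. Now (3) gives $V(\sigma)\le V^*$.

Suppose equality holds, and let $\sigma_y$ be the conditional law of $t$ given $y$. For a Borel set $A\subset\mathbb R^m$ and a rational box $B\subset\mathbb R^n$, the measures

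$$d\sigma^\pm=\big[1\pm1_A(y)\big(1_B(t)-\sigma_y(B)\big)\big]d\sigma$$

are randomized estimators with average $\sigma$. Since $V(\sigma^\pm)\le V(\sigma)$ and $\Phi$ is strictly convex, $p^{\sigma^+}=p^{\sigma^-}$ almost everywhere. Taking Fourier transforms gives

$$\int_A\hat p(\xi|y)\int\big(1_B(t)-\sigma_y(B)\big)e^{-i\xi\cdot t}\,d\sigma_y(t)\,dF(y)=0,$$

where $\hat p(\cdot|y)$ is the conditional characteristic function.

Since $A$ is arbitrary, for almost every $y$ the integrand vanishes for all rational $\xi$ and all $B$. For small $\xi$ we have $\hat p(\xi|y)\ne0$, so $e^{-i\xi\cdot t}$ is constant on the support of $\sigma_y$. As this holds for all small rational $\xi$, the support is a single point $g(y)$.

Q.E.D. (*Lemma 1*)

**Lemma 2:** Every sequence of estimators has a subsequence $g_k$ with the following property. There are vectors $a_k^j$ and nonzero measures $\sigma_j$, indexed by an empty, finite or infinite list $j=1,2,\dots$, such that:

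(a) $E\phi(Y,g_k(Y)+a_k^j)\to\int\phi\,d\sigma_j$ for every bounded measurable $\phi$ with $\phi(y,\cdot)\in C_0(\mathbb R^n)$ for all $y$;

(b) the first marginals of the $\sigma_j$ have sum at most $F$;

(c) $\limsup_kT_{g_k}(u)\le\sum_jT_{\sigma_j}(u)$ for every $u>0$.

**Proof of Lemma 2:** Write $q_k=p^{g_k}$. Once $a_k^i$ has been chosen for all $i<j$, set

$$\beta_j=\lim_{R\to\infty}\limsup_{k}\ \sup\Big\{\int_{B(a,1)}q_k\,dx:\ |a-a_k^i|\ge R\text{ for all }i<j\Big\}.$$

If $\beta_j=0$, stop. Otherwise, pass to a subsequence and choose $a_k^j$ such that

$$|a_k^j-a_k^i|\to\infty\quad(i<j),\qquad\int_{B(a_k^j,1)}q_k\,dx\ge\beta_j/2.$$

Along a further subsequence, the law of $(Y,g_k(Y)+a_k^j)$ converges vaguely to a measure $\sigma_j$. If the process never stops, take a diagonal subsequence. The chosen balls are eventually disjoint, so $\sum_j\beta_j\le2$. In all cases, $\inf_j\beta_j=0$.

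For $\chi\in C_c(\mathbb R^n)$ with $0\le\chi\le1$, any fixed finite sum $\sum_j\chi(g_k+a_k^j)$ is at most $1$ for large $k$. Testing against nonnegative functions in $C_c(\mathbb R^m)$ and letting $\chi\uparrow1$ proves (b).

All the measures involved have first marginal at most $F$, and $C_c(\mathbb R^{m+n})$ is dense in $L^1(F;C_0(\mathbb R^n))$. Vague convergence therefore implies (a).

Apply (a) to $\phi(y,t)=\int\chi(x)p(x+t|y)dx$. This shows that $q_k(\cdot+a_k^j)\to p^{\sigma_j}$ vaguely. By (5) and the Kolmogorov–Riesz compactness theorem, the convergence holds in $L^1$ on every ball. In particular, $\sigma_j\ne0$.

To prove (c), fix $u>0$ and $\delta\in(0,1]$, and choose $j$ with $\beta_j<u\operatorname{vol}B(0,\delta)$. Let $\tilde q_k(x)$ be the average of $q_k$ over $B(x,\delta)$. For some $R$ and all large $k$, we have $\tilde q_k\le u$ outside the balls $B(a_k^i,R)$, $i<j$. Since $\|q_k-\tilde q_k\|_1\le\omega(\delta)$,

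$$T_{g_k}(u)\le\sum_{i<j}\int_{B(a_k^i,R)}(q_k-u)_+\,dx+\omega(\delta).$$

Let $k\to\infty$ and then $\delta\to0$.

Q.E.D. (*Lemma 2*)

Now let $V(g_k)\to V^*$, apply Lemma 2, and put $T=\sum_{j\ge1}T_{\sigma_j}$. Use Fatou's lemma on $(0,M)$ and (7) on $(M,\infty)$ to obtain

$$V^*\le\Phi'(1)+\int_0^\infty\big(T(u)-1_{\{u<1\}}\big)u^{\alpha-2}du. \tag{8}$$

Let $F_0$ be the part of $F$ left over in Lemma 2(b), and put $\sigma_0=F_0\otimes\delta_0$. Translate each $\sigma_j$, $j\ge0$, arbitrarily in $t$, and let $\sigma$ be their sum. This is a randomized estimator, and (4) gives $T_\sigma\ge T+T_{\sigma_0}$. Since $V(\sigma)\le V^*$, comparison of (3) with (8) forces $T_\sigma=T$ almost everywhere. Thus $\sigma_0=0$.

Suppose the list contained two measures. For a small $u_0>0$, we could translate them so that both of their error densities exceed $u_0$ on a common set of positive volume. The strict form of (4) would then give $T_\sigma>T$ on $(0,u_0)$, a contradiction.

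Hence the list consists of one randomized estimator $\sigma_1$, and $V(\sigma_1)=V^*$ by (8). By Lemma 1, it comes from an MEE estimator $g$. Lemma 2(a) with $\phi(y,t)=(1-|t-g(y)|)_+$ gives $d(g_k,g)\to0$. Finally, $H_\alpha(g)$ is finite because $V(g)$ is finite.

Q.E.D. (*Proposition 1*)

**Proof of Theorem 1:** We show that either (7) holds or alternative (b) does. Reduce the error modulo $\mathbb Z^n$ by putting

$$\bar p^g(x)=\sum_{z\in\mathbb Z^n}p^g(x+z),\qquad\bar T_g(u)=\int_{[0,1)^n}(\bar p^g-u)_+\,dx,\qquad K_M(g)=\int_M^\infty\bar T_g(u)\frac{du}u.$$

By (4), $\bar T_g\ge T_g$.

Let $r$ be the PDF that is constant on each cube $z+[0,1)^n$, with value proportional to $(1+|z|)^{-n-1}$. For bounded $g$, the moment assumption makes $C_g=-E\log r(X-g(Y))$ finite. Hence $H_1(g)=C_g-D(p^g\|r)$ is defined, where $D$ denotes relative entropy. The reduction of $r$ modulo $\mathbb Z^n$ is uniform, so the data processing inequality gives

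$$H_1(g)\le C_g-\int_{[0,1)^n}\big(\bar p^g\log\bar p^g-\bar p^g+1\big)dx\le C_g-K_1(g). \tag{9}$$

In particular, $V^*>-\infty$.

Let $c=\lim_{M\to\infty}\sup_gK_M(g)\in[0,\infty]$, where the supremum is over all estimators. If $c=0$, then (7) holds, and Proposition 1 gives (a).

Suppose instead that $c>0$, and fix $0<c'<c$. For each integer $M\ge1$, let $O_M$ be the set of bounded estimators with $K_M(g)>c'$. It is open by (5) and Fatou's lemma. We claim that it is dense.

Take a bounded $g_0$ and an integer $L\ge1$. Choose an estimator $g_1$ with $K_{L^nM}(g_1)>c'$. There is a unique estimator $g$ satisfying

$$g(y)-g_0(y)\in[0,1/L)^n,\qquad g(y)-g_1(y)\in L^{-1}\mathbb Z^n.$$

The errors of $g$ and $g_1$ agree modulo $L^{-1}\mathbb Z^n$. With $z$ ranging over $\{0,1/L,\dots,(L-1)/L\}^n$, it follows that

$$\sum_z\bar p^{g}(x+z)=\sum_z\bar p^{g_1}(x+z)=:s(x).$$

Subadditivity of the positive part, followed by (4), gives

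$$\sum_z\big(\bar p^g(x+z)-u\big)_+\ge\big(s(x)-L^nu\big)_+\ge\sum_z\big(\bar p^{g_1}(x+z)-L^nu\big)_+.$$

Integrating over $[0,1/L)^n$ yields $\bar T_g(u)\ge\bar T_{g_1}(L^nu)$. Since $du/u$ is invariant under scaling,

$$K_M(g)\ge K_{L^nM}(g_1)>c'. \tag{10}$$

As $L$ is arbitrary, $O_M$ is dense.

By Baire's theorem, $\bigcap_MO_M$ is a dense $G_\delta$ set. For $g$ in this set, the tails of the integral $K_1(g)$ do not tend to zero, so $K_1(g)=\infty$. By (9), $H_1(g)=-\infty$, which proves (b).

Q.E.D. (*Theorem 1*)

**Remark 2:** The proof shows that, under the moment assumption, every nonsingular Shannon problem satisfies the hypotheses of Proposition 1. For $\alpha>1$, the change of variables in (10) loses a factor $L^{n(\alpha-1)}$, and the argument breaks down.

**Proof of Theorem 2:** For $\alpha<1$, condition (7) follows from $T_g\le1$. If $V^*=-\infty$, all estimators are optimal. Otherwise Proposition 1 applies, which proves (a). For $\alpha>1$ we have $V^*>0$, and (7) follows from (6) when $p^*\in L^\alpha$. This proves (b). Part (c) is proved by the following example.

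**Example 1:** Let $\alpha>1$ and first take $n=1$. Each conditional PDF will have infinitely many peaks, of which an estimator can align essentially only one.

Write $\|\cdot\|$ for the $L^\alpha$ norm and put $\kappa=1-1/\alpha$. Choose $\eta\in(0,1/4)$ so small that $t_k=\eta^{k/2}$ and $\tau_k=\sum_{l\ge k}l\eta^l$ satisfy

$$\sum_{k\ge1}(2t_k)^\kappa<1,\qquad 2^{-k}t_k>(2+2\alpha)\tau_k\quad(k\ge1). \tag{11}$$

This is possible because $\tau_k\le4k\eta^k$. Set $\epsilon_k=\frac12\eta^{k/\kappa}$ and $R_k=2\epsilon_k^{-3}$. Let $U_1,U_2,\dots$ be independent, with $U_k$ uniform on $[0,R_k]$, and realize them as Borel functions of one uniform observation $Y$. Define

$$h_k=(1-2^{-k})\,\delta_k^{-1/\alpha}\,1_{[0,\delta_k]},\qquad w_k=\int h_k\,dx\le\delta_k^\kappa.$$

Choose the widths $\delta_k\le1$ inductively, decreasing so fast that

$$\Big(1+\sum_{j<k}\delta_j^{-1/\alpha}\Big)\Big(\sum_{l\ge k}w_l\Big)^{1/\alpha}\le\tau_k,\qquad\sum_kw_ke^{R_k}<\infty. \tag{12}$$

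With $w=\sum_kw_k$, let $p(x|Y)=w^{-1}\sum_kh_k(x-U_k)$. Then $Ee^{|X|}<\infty$. The estimator $g(Y)=U_k$ gives $\|wp^g\|\ge1-2^{-k}$. It therefore suffices to prove that $\|wp^g\|<1$ for every $g$.

Fix $g$ and put $D_k=U_k-g(Y)$. For an event $B$, let $q_k^B(x)=E[1_Bh_k(x-D_k)]$. We omit $B$ for the sure event, so that $wp^g=\sum_kq_k$. Minkowski's inequality and interpolation between $L^1$ and $L^\infty$ give, respectively,

$$\|q_k^B\|\le(1-2^{-k})\Pr(B),\qquad\|q_k^B\|\le\sup_I\Pr(B,\ D_k\in I)^\kappa, \tag{13}$$

where $I$ ranges over intervals of length one.

Let $A_k$ be the event that $D_k$ falls in an integer cell $[z,z+1)$ to which its law gives mass at least $\epsilon_k$. There are at most $1/\epsilon_k$ such cells. Splitting into $A_k$ and its complement and using (13), we get

$$\|q_k\|\le(1-2^{-k})\Pr(A_k)+\eta^k. \tag{14}$$

For $j<k$, the event $A_k\cap\{D_j\in I\}$ confines $U_k-U_j$ to a fixed set of length at most $2/\epsilon_k$. Its probability is therefore at most $2/(\epsilon_kR_k)=\epsilon_k^2$. Consequently,

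$$\Pr(A_j\cap A_k)\le\eta^k,\qquad\|q_j^{A_k}\|\le\eta^k\qquad(j<k). \tag{15}$$

If $\Pr(A_k)\le t_k$ for all $k$, then $\|wp^g\|\le\sum_k2t_k<1$. Otherwise, let $k$ be the first index with $\Pr(A_k)>t_k$. Put $A=\bigcup_{l\ge k}A_l$ and $b=\Pr(A^c)$, and decompose

$$wp^g=q'+q''+q''',\qquad q'=\sum_{j<k}q_j^{A^c},\quad q''=\sum_{l\ge k}q_l,\quad q'''=\sum_{j<k}q_j^A.$$

By (15), $\|q'''\|\le\tau_k$. By (11), (13) and (14),

$$\|q'\|\le\sum_{j<k}\min\{b,2t_j\}\le b^{1/\alpha}\sum_j(2t_j)^\kappa\le b^{1/\alpha}.$$

Bonferroni's inequality and (15) give $\sum_{l\ge k}\Pr(A_l)\le1-b+\tau_k$. Hence, by (14),

$$\|q''\|\le1-b-\Delta,\qquad\Delta:=2^{-k}t_k-2\tau_k>2\alpha\tau_k.$$

The set $Z=\{q''>1\}$ has length at most $\int q''=\sum_{l\ge k}w_l$, and $q'\le\sum_{j<k}\delta_j^{-1/\alpha}$ everywhere. Thus (12) gives $\|q'1_Z\|+\|q''1_{Z^c}\|\le\tau_k$. The remaining pieces $q'1_{Z^c}$ and $q''1_Z$ have disjoint supports, so

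$$\|wp^g\|\le\big(\|q'\|^\alpha+\|q''\|^\alpha\big)^{1/\alpha}+2\tau_k\le(1-\Delta)^{1/\alpha}+2\tau_k\le1-\frac\Delta\alpha+2\tau_k<1.$$

For $n>1$, append to $X$ an independent vector uniform on $[0,1]^{n-1}$. Any error PDF $f$ is then bounded pointwise by its first marginal $f_1$. Hence $\int f^\alpha\le\int f_1^\alpha$, with equality when the new coordinates are estimated by zero. The supremum is unchanged and is still not attained.

Q.E.D. (*Theorem 2*)

## 3. Non-Uniqueness and Almost Sure Uniqueness of MEE Estimation

The free additive constant is usually fixed by requiring the error to have mean zero. Example 4 of [7] shows that a whole segment of unbiased solutions can remain. The next theorem shows that, for Shannon entropy and finitely valued $Y$, compactness is the only restriction.

**Theorem 3:** Let $Y$ take the values $1,\dots,N$, where $N\ge2$, with given probabilities $\pi_i>0$. Let $\mathcal U=\{g\in(\mathbb R^n)^N:\sum_i\pi_ig_i=0\}$.

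(a) In any model with $EX=0$ and finite $H_\alpha^*$, the unbiased MEE estimators form a nonempty compact subset of $\mathcal U$.

(b) Every nonempty compact subset of $\mathcal U$ arises in this way if and only if $\alpha\notin\{2,3,\dots,N-1\}$. In that case the model can be chosen with bounded conditional PDFs and $Ee^{|X|}<\infty$.

**Proof of Theorem 3:** Part (a) follows from Theorems 1 and 2. Indeed, when $\alpha>1$, finiteness of $H_\alpha^*$ puts each $p(\cdot|i)$, and hence $p^*$, in $L^\alpha$. Also, $d$ induces the usual topology on $\mathcal U$.

For (b), given a tuple $f=(f_1,\dots,f_N)$ of nonnegative functions, write

$$V_f(g)=\int\Phi\Big(\sum_if_i(x+g_i)\Big)dx.$$

A model corresponds to $f_i=\pi_ip(\cdot|i)$.

Suppose that $\alpha\in\{2,\dots,N-1\}$. Expanding the power expresses $V_f$ as a sum of terms, each involving at most $N-1$ of the $g_i$. Fix $e\ne0$ in $\mathbb R^n$. The estimators $g_i^s=s_i2^ie$, for $s\in\{0,1\}^N$, are distinct modulo constants, and

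$$\sum_s(-1)^{s_1+\dots+s_N}V_f(g^s)=0.$$

If all those of even parity are optimal, then so are all those of odd parity. The unbiased versions of the even ones therefore form a compact set that cannot arise.

Now suppose that $\alpha\notin\{2,\dots,N-1\}$, and let $S$ be the prescribed set. We represent estimators by the normalization $g_1=0$. After a change of scale, we may assume $|g|_\infty\le1$ on $S$. Put $\Omega=\{g:g_1=0,\ |g|_\infty\le8N\}$.

*Step 1: Local penalties.* Call a function on $\Omega$ *realizable* if it differs by a constant from $V_f$ for a tuple of compactly supported step functions. Realizable functions form a convex cone. Indeed, $V_{\mu f}=\mu^\alpha V_f+\text{const}$ for $\mu>0$, and the values of two tuples add when their supports are placed far apart.

Fix cubes $C_1,\dots,C_N$. For nonempty $A\subset\{1,\dots,N\}$, put

$$v_A(g)=\operatorname{vol}\bigcap_{i\in A}(C_i-g_i).$$

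We show by induction on $k=|A|$ that both $v_A$ and $-v_A$ are realizable. For $k=1$ they are constant. For $k\ge2$, choose $i_0\in A$ and a sign $\varepsilon=\pm1$, and set

$$f_{i_0}=2\cdot1_P+\varepsilon1_{C_{i_0}},\qquad f_i=1_{C_i}\quad(i\in A\setminus\{i_0\}),\qquad f_i=0\quad(i\notin A).$$

Here $P$ is a cube so large that $P-g_{i_0}$ contains every $C_i-g_i$ for all $g\in\Omega$.

On $P-g_{i_0}$, expand the integrand of $V_f$ as a multilinear polynomial in the indicators of the sets $C_i-g_i$. This gives $V_f=\text{const}+\sum_{\emptyset\ne B\subset A}c_Bv_B$, with top coefficient

$$c_A=\int_0^\varepsilon\!\int_{[0,1]^{k-1}}\Phi^{(k)}(2+s_1+\dots+s_k)\,ds_2\cdots ds_k\,ds_1.$$

By the assumption on $\alpha$, the derivative $\Phi^{(k)}(s)=s^{\alpha-k}\prod_{j=2}^{k-1}(\alpha-j)$ has a constant nonzero sign. Thus $c_A$ takes both signs as $\varepsilon$ varies. The lower terms can be cancelled by the induction hypothesis, which completes the induction.

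*Step 2: A penalty vanishing exactly on $S$.* For $g^0\in\Omega\setminus S$, take $C_i=g_i^0+(-\rho,\rho)^n$. The continuous function $v_{\{1,\dots,N\}}$ is positive at $g^0$ and, for small $\rho$, vanishes on $S$. By Lindelöf's theorem, countably many such functions $v^{(j)}$ have positivity sets covering $\Omega\setminus S$.

Realize each $-v^{(j)}$ by a tuple. Translate these tuples so far from one another and from $[-2N,2N]^n$ that shifts in $\Omega$ create no overlaps among them or with shifts of that cube. Add them with weights $\mu_j>0$ to obtain a tuple $b$. Put $\beta=\min\{\alpha,1/2\}$, and choose the weights so small that each $b_i$ is bounded and $b_i^\beta$ and $e^{|x|}b_i$ are integrable. Since $|\Phi(s)|\le Cs^\beta$ on bounded intervals, the integral $V_b$ converges absolutely, and

$$V_b=\text{const}-\sum_j\mu_j^\alpha v^{(j)}\quad\text{on }\Omega.$$

Its maximizers in $\Omega$ are exactly the points of $S$.

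*Step 3: Excluding large shifts.* Following the nested uniform densities of [7], put $a_i=c_i1_{[-2i,2i]^n}$ and $f=a+\zeta b$, with $c_i$ chosen so that $\int f_i=\pi_i$. For all small $\zeta>0$, the $c_i$ lie in a fixed interval $[c,1]$ with $c>0$.

For $g\in S$ the shifted cubes are nested, so $g$ maximizes $V_a$ by (3) and (6). On $\Omega$ we have $V_f=V_a+\zeta^\alpha V_b+\text{const}$. Hence the maximizers of $V_f$ in $\Omega$ are exactly the points of $S$.

For $g\notin\Omega$, some shifted cube misses the largest one. The support of $\sum_ia_i(\cdot+g_i)$ then has volume at least one greater than in the nested position. This lowers $T(u)$ by at least $u$ for $u\le c$, and by (6) it does not raise $T$ at any level. Therefore $V_a$ is at least $c^\alpha/\alpha$ below its maximum.

On the other hand, $V_f-V_a\to0$ uniformly in $g$ as $\zeta\to0$. On the shifted cubes this follows from uniform continuity of $\Phi$ on bounded intervals. Off them, the contribution is at most $C\zeta^\beta\sum_i\int b_i^\beta$ in absolute value. Thus, for small $\zeta$, no $g\notin\Omega$ is optimal. Finally, translate $X$ to have mean zero, which changes no entropy.

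Q.E.D. (*Theorem 3*)

We now return to arbitrary $Y$ and show that non-uniqueness is exceptional. Enumerate the rational boxes $B_1,B_2,\dots$ of $\mathbb R^{n+m}$, fix any $\varepsilon\in(0,1/2]$, and put

$$\phi_j(x,y)=\varepsilon2^{-j}\Big(1_{B_j}(x,y)-\int1_{B_j}(x',y)\,p(x'|y)\,dx'\Big).$$

For $\theta\in[-1,1]^{\mathbb N}$, define the conditional PDF

$$p_\theta(x|y)=p(x|y)\Big(1+\sum_j\theta_j\phi_j(x,y)\Big). \tag{16}$$

It differs from $p(x|y)$ by a relative error of at most $\varepsilon$.

**Theorem 4:** Assume that $p(x|y)>0$ everywhere and that $H_\alpha^*$ is finite. Assume also that $E\log(1+|X|)<\infty$ if $\alpha=1$, and that $p^*\in L^\alpha$ if $\alpha>1$. Let the $\theta_j$ be independent and uniform on $[-1,1]$. Then, with probability one, the model $(F,p_\theta)$ has exactly one MEE estimator up to an additive constant.

**Proof of Theorem 4:** By Section 2, the original model satisfies the hypotheses of Proposition 1. Since $\frac12p^g\le p_\theta^g\le\frac32p^g$, so does every perturbed model. Thus optimal estimators exist. The same bounds show that the set of $g$ for which $V_\theta(g):=V(p_\theta^g)$ is finite does not depend on $\theta$.

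For such $g$, the function $p^g|\Phi'(p^g_\theta)|$ is bounded by the integrable function $C(p^g+|\Phi(p^g)|)$. By dominated convergence, $V_\theta(g)$ is continuous in $\theta$ for the product topology, and

$$\frac{\partial V_\theta(g)}{\partial\theta_j}=E\Big[\phi_j(X,Y)\,\Phi'\big(p_\theta^g(X-g(Y))\big)\Big], \tag{17}$$

where the expectation refers to the original model.

The function $V_\theta^*=\sup_gV_\theta(g)$ is finite, convex and lower semicontinuous. A convex function of one variable is differentiable outside a countable set. By Fubini's theorem, for almost every $\theta$, all coordinates lie in $(-1,1)$ and all partial derivatives of $V_\theta^*$ exist.

Fix such a $\theta$, and let $g$ and $g'$ be optimal. As functions of the parameter, their values lie below the optimal value and touch it at $\theta$. Their derivatives (17) therefore agree. Hence the integrable function

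$$\psi(x,y)=\Phi'\big(p_\theta^g(x-g(y))\big)-\Phi'\big(p_\theta^{g'}(x-g'(y))\big)$$

is orthogonal to every $\phi_j$. Equivalently, $\psi-E[\psi|Y]$ has zero expectation on every box $B_j$, so it vanishes almost surely. As $p(x|y)>0$, for almost every $y$ the function $\psi(\cdot,y)$ is constant Lebesgue almost everywhere.

This constant is zero. Otherwise, since $\Phi'$ is strictly increasing, one PDF would exceed another almost everywhere. Thus $p_\theta^g$ is the translate of $p_\theta^{g'}$ by $g'(y)-g(y)$ for almost every $y$. A PDF has no nonzero period, so $g'-g$ is almost surely constant.

Q.E.D. (*Theorem 4*)

## 4. Conclusion

We have studied existence and uniqueness of MEE estimators for conditional densities of arbitrary shape. Under a logarithmic moment, an optimal estimator is guaranteed to exist exactly for the orders $\alpha\le1$. For Shannon entropy, the solution set is compact modulo constants in the nonsingular case and contains a dense set of bounded estimators in the singular case. For finitely valued observations, every nonempty compact set of zero-mean estimators is the unbiased Shannon solution set of some model. Nevertheless, under the hypotheses of Theorem 4, an arbitrarily small random perturbation restores uniqueness.

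We have not determined whether the moment assumption in Theorem 1 can be removed. For infinitely valued $Y$, our results hold modulo constants. They do not assert that the optimal error has a mean, which is needed to select an unbiased representative.
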